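# Uniform Limits of Excess Demand Operators in Uniformly Convex Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** Naniewicz based his theory of economic equilibrium in reflexive Banach spaces on the pseudo-monotonicity of the negative of aggregate demand. We ask whether this is the only restriction that concave utility maximization adds to Walras' law. We consider bounded, uniformly continuous fields on a bounded set of normalized, strictly positive prices in a uniformly convex space, under order bounds which are automatic if the commodity cone has an interior point. Such a field is a uniform limit of excess demands of finite economies, with nonsatiated consumers and bounded demands, if and only if its revealed preference graphs have finite chromatic number. For a measure space of consumers and a separable price space, the criterion is a finite fractional chromatic number. On closed convex price sets, pseudo-monotonicity up to uniform limits amounts to the absence of infinite cliques. The three conditions differ in Hilbert space. The first criterion fails, for a suitable price set, in every reflexive space that is not superreflexive.

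**Keywords** Economic equilibrium · Excess demand · Sonnenschein–Mantel–Debreu theorem · Pseudo-monotone operators · Chromatic number · Superreflexivity

**Mathematics Subject Classifications (2020)** 91B50 · 47H05 · 46B10 · 05C15

## 1 Introduction

This paper concerns the excess demand operator

$$\mathcal Z(x)=-\mathcal R(x)-\partial f_0(x),\qquad \mathcal R(x)=-\sum_{j=1}^m d_j(x),\tag{1}$$

of the equilibrium problems in [15, 16]. Here $d_j$ is the demand of consumer $j$ and $f_0$ is the total budget function. Under suitable hypotheses $\mathcal R$ is pseudo-monotone [16, Proposition 3], however large $m$ may be. In finite dimensions every continuous mapping has this property, and the Sonnenschein–Mantel–Debreu theorem says that continuity and Walras' law are the only restrictions on compact sets of normalized positive prices. In infinite dimensions pseudo-monotonicity is a real restriction. We ask whether there are others, and we determine the uniform limits of the operators (1).

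Throughout, $X$ is a real reflexive Banach space and $\mathcal K\subset X$ is a closed convex cone. The dual $X^*$ is ordered by the commodity cone
$$\mathcal K^+=\{w\in X^*:\langle y,w\rangle\ge0\ \ \forall y\in\mathcal K\}.$$
We fix a numéraire $e\in\mathcal K^+$ and a nonempty bounded price set $S\subset\{x\in\mathcal K:\langle x,e\rangle=1\}$. The duality mapping is $J=\partial(\frac12\|\cdot\|^2)$.

A *consumer* has a concave, upper semicontinuous utility $u:X^*\to\mathbb R\cup\{-\infty\}$ with $\operatorname{Dom}u\subset\mathcal K^+$, and a convex, positively homogeneous budget function $\phi:\mathcal K\to\mathbb R_+$. The demand $d(x)$ is the set of maximizers of $u(w)$ subject to $\langle x,w\rangle\le\phi(x)$. We always require:

- $(C_1)$ $0\in\operatorname{cl}(\operatorname{Dom}u)$ and $\inf_S\phi>0$;
- $(C_2)$ $u$ has no maximizer on $X^*$;
- $(C_3)$ the sets $d(x)$, $x\in S$, are nonempty and uniformly bounded.

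In the notation of [16], $u_j(w)=-f_j^*(-w)$, and $(C_2)$ reads $\partial f_j(0)=\emptyset$. An *exchange consumer* has $\phi=\langle\cdot,\omega\rangle$ for an endowment $\omega\in\mathcal K^+$.

A *finite economy* consists of finitely many consumers. Its excess demand is (1), where $f_0=\sum_j\phi_j$ on $\mathcal K$ and $f_0=+\infty$ elsewhere.

A *large economy* is a family $(u_t,\omega_t)$ of exchange consumers indexed by a complete finite measure space. We require $\omega_t$ and each $u_t(w)$ to be measurable in $t$, and $d_t(x)-\omega_t\subset B(0,b(t))$ on $S$ for some integrable $b$. Its excess demand $\mathcal Z(x)$ is the set of Bochner integrals of selections of $t\mapsto d_t(x)-\omega_t$.

A *field* is a bounded mapping $Z:S\to X^*$ satisfying Walras' law $\langle x,Z(x)\rangle=0$. It is a *limit* of economies of a given kind if for every $\eta>0$ one of them satisfies
$$\emptyset\ne\mathcal Z(x)\subset B(Z(x),\eta)\qquad\forall x\in S.$$

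For $\varepsilon>0$, let $G_\varepsilon(Z)$ be the graph on $S$ which joins $x$ and $y$ if $\langle x,Z(y)\rangle<-\varepsilon$ or $\langle y,Z(x)\rangle<-\varepsilon$. An edge means that one of the two net trades is revealed preferred to the other by a margin exceeding $\varepsilon$. Thus $A\subset S$ contains no edge, or is *$\varepsilon$-independent*, if
$$\langle x,Z(y)\rangle\ge-\varepsilon\qquad\forall x,y\in A.$$
The chromatic number $\chi_\varepsilon(Z)$ is the least number of $\varepsilon$-independent sets covering $S$. The fractional chromatic number $\chi^f_\varepsilon(Z)$ is the infimum of those $N$ for which every finitely supported probability measure on $S$ gives mass at least $1/N$ to some $\varepsilon$-independent set.

Our main result is the following.

**Theorem 1** *Let $Z$ be a field and assume:*

- $(H_1)$ *the norm of $X$ is uniformly convex;*
- $(H_2)$ *$\langle x,w\rangle>0$ for all $x\in S$ and $w\in\mathcal K^+\setminus\{0\}$;*
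- $(H_3)$ *there is $\bar\omega\in\mathcal K^+$ with $Z(x)\ge-\bar\omega$ and $\tau\le\bar\omega$ for all $x\in S$, $\tau\in J(x)$;*
- $(H_4)$ *$Z$ is uniformly continuous.*

*Then the following statements hold.*

(a) *$Z$ is a limit of finite economies if and only if $\chi_\varepsilon(Z)<\infty$ for every $\varepsilon>0$.*

(b) *Let $X$ be separable. Then $Z$ is a limit of large economies if and only if $\chi^f_\varepsilon(Z)<\infty$ for every $\varepsilon>0$.*

(c) *Let $S$ be closed and convex. Then $-Z$ is a uniform limit of pseudo-monotone fields if and only if no $G_\varepsilon(Z)$ contains an infinite clique.*

*In* (a) *and* (b) *it suffices to use exchange consumers whose utilities are nondecreasing and Lipschitz on $\mathcal K^+$ and whose demands are single-valued and uniformly continuous on $S$.*

Hypothesis $(H_3)$ is automatic if $\mathcal K^+$ has an interior point, but such a point is not required. For example, let $X=L^p$, $1<p<\infty$, and $\mathcal K=L^p_+$, and let $S$ consist of almost everywhere positive functions dominated by a fixed element of $L^p$. Since $J(x)=\|x\|^{2-p}x^{p-1}$, hypotheses $(H_1)$–$(H_3)$ then reduce to the customary assumption that excess demand is bounded below.

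Two further results show that the three conditions differ and that $(H_1)$ cannot be weakened to reflexivity. For the first, let
$$X=\mathbb R\times\ell_2,\quad \mathcal K=\{(r,y):\|y\|\le2r\},\quad e=(1,0),\quad S=\{(1,y):\|y\|\le1\}.$$
Every field has the form $Z_T(1,y)=(\langle y,Ty\rangle,-Ty)$, where $T$ maps the unit ball into $\ell_2$. Hypotheses $(H_1)$–$(H_4)$ hold whenever $T$ is uniformly continuous. Call a bounded linear operator *essentially positive* if it is the sum of a nonnegative self-adjoint operator and a compact one.

**Theorem 2** *In this setting:*

(a) *For bounded linear $T$, the following are equivalent: $Z_T$ is a limit of finite economies; $Z_T$ is a limit of large economies; $T$ is essentially positive.*

(b) *If $Z_T$ is a limit of large economies and $T$ is Fréchet differentiable at an interior point $y_0$, then $T'(y_0)$ is essentially positive.*

(c) *There is a Lipschitz, Fréchet differentiable $T$ such that $Z_T$ is a limit of large economies but not of finite economies.*

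In particular, let $T=I+\Theta$ with $\Theta$ skew-adjoint and noncompact. Then $-Z_T$ is continuous and strongly monotone, hence pseudo-monotone. Yet $Z_T$ is a limit of neither kind of economy.

**Theorem 3** *Let $X$ be reflexive but not superreflexive. There exist $\mathcal K$, $e\in\operatorname{Int}\mathcal K^+$, a countable price set $S\subset\operatorname{Int}\mathcal K$ and a Lipschitz field $Z$ satisfying $(H_2)$–$(H_4)$ such that $\chi_\varepsilon(Z)<\infty$ for every $\varepsilon>0$, but $Z$ is not a limit of finite economies.*

The finite-dimensional theory is due to Sonnenschein [18], Mantel [13] and Debreu [8]. Debreu's representation is exact, whereas approximation is unavoidable in Theorem 1(a) (Remark 2). For a fixed number of consumers, the Slutsky conditions hold up to an operator of bounded rank [9, 11]. Theorem 2(b) shows what survives when the number of consumers is unrestricted and derivatives need not converge. For additively separable utilities, the Jacobian of excess demand is studied in [6] with infinitely many goods and in [19] with a large finite number of goods. We know of no earlier characterization of the uniform limits of excess demands in infinite dimensions. Partitions of finite data sets into rationalizable classes occur in [7]. Theorem 3 parallels Cepedello Boiso's characterization of superreflexivity through approximation by differences of convex functions [5].

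## 2 Preliminaries

A Banach space is superreflexive if and only if it has an equivalent uniformly convex norm. This holds if and only if its dual is superreflexive [10, 12]. The square of a uniformly convex norm is uniformly convex on bounded sets.

**Definition 1** [2] Let $S$ be closed and convex. A mapping $F:S\to X^*$, continuous from finite-dimensional sections of $S$ to the weak topology, is *pseudo-monotone* if $x_n\rightharpoonup x$ and $\limsup\langle x_n-x,F(x_n)\rangle\le0$ imply
$$\liminf\,\langle x_n-y,F(x_n)\rangle\ge\langle x-y,F(x)\rangle\qquad\forall y\in S.$$

Given a field $Z$, fix $M\ge1$ bounding $\|x\|$ and $\|Z(x)\|$ on $S$. Put $L=1+M\|e\|$ and $M_1=3LM$. For $x\in S$ set $P_xw=w-\langle x,w\rangle e$. Then
$$\|P_x\|\le L,\qquad P_xZ(x)=Z(x),\qquad\langle y,P_xw\rangle=\langle y-x,w\rangle\quad(y\in S).\tag{2}$$

Clearly $\chi^f_\varepsilon\le\chi_\varepsilon$. If a field $Z'$ satisfies $\sup_S\|Z-Z'\|\le\eta$, then
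$$\chi_{\varepsilon+M\eta}(Z)\le\chi_\varepsilon(Z'),\qquad\chi^f_{\varepsilon+M\eta}(Z)\le\chi^f_\varepsilon(Z').\tag{3}$$

Let $\psi=\frac12\|\cdot\|^2$, choose $j(y)\in J(y)$, and put
$$D(x,y)=\psi(x)-\psi(y)-\langle x-y,j(y)\rangle.$$
For $x,y\in S$ we have
$$0\le\psi(x)+\psi(y)-2\psi\big(\tfrac{x+y}2\big)\le D(x,y)\le2M\|x-y\|.$$
Hence, under $(H_1)$, for every $\delta>0$ there is $\gamma_\delta>0$ such that
$$D(x,y)\ge\gamma_\delta\qquad\text{whenever }x,y\in S,\ \|x-y\|\ge\delta.\tag{4}$$

## 3 Necessary Conditions

**Proposition 1** *Let $Z$ be a bounded selection of the excess demand of an economy with $m$ consumers. Then $Z$ is a field, and there is $C$ such that $\chi_\varepsilon(Z)\le C\varepsilon^{-m}$ for $0<\varepsilon\le1$.*

*Proof* Consider one consumer, and let $v(x)$ be the value of $u$ on $d(x)$. By $(C_1)$, some point of $\operatorname{Dom}u$ is affordable at all $x\in S$, so $v$ is bounded below. By $(C_3)$, all demands lie in a closed ball. The weakly upper semicontinuous function $u$ attains its maximum over this ball. Therefore $(C_2)$ gives $\hat w$ and $\gamma>0$ with $u(\hat w)\ge\sup_Sv+\gamma$.

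Let $x,y\in S$ and $w\in d(y)$, and suppose that $\beta:=\phi(x)-\langle x,w\rangle>0$. Since $\hat w$ is not affordable at $x$, the number $s=\beta/\langle x,\hat w-w\rangle$ lies in $(0,1)$. The bundle $w+s(\hat w-w)$ is affordable at $x$, so concavity gives $v(x)\ge v(y)+s\gamma$. As $\langle x,\hat w-w\rangle$ is uniformly bounded, there is a constant $C'$ with
$$\langle x,w\rangle\ge\phi(x)-C'|v(x)-v(y)|\qquad\forall x,y\in S,\ w\in d(y).\tag{5}$$
Taking $x=y$ shows that the budget is exhausted.

Each $\tau\in\partial f_0(y)$ satisfies $\langle y,\tau\rangle=f_0(y)$ and $\langle x,\tau\rangle\le f_0(x)$. Thus Walras' law holds. Summing (5), with a common $C'$, gives
$$\langle x,Z(y)\rangle\ge-C'\sum_{j=1}^m|v_j(x)-v_j(y)|.$$
Cover the bounded range of $(v_1,\dots,v_m)$ by cubes of side $\varepsilon/(mC')$. Their preimages are $\varepsilon$-independent. □

The next proof uses the sampling argument known as Maurey's empirical method.

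**Proposition 2** *Let $X$ be superreflexive, and let $z_t$ be fields indexed by a probability space $(\Omega,\mu)$. Suppose that $t\mapsto z_t(x)$ is strongly measurable, that $\|z_t(x)\|\le b(t)$ with $b$ integrable, and that $\chi_\varepsilon(z_t)<\infty$ for all $t$ and $\varepsilon>0$. Then $Z=\int z_t\,d\mu$ satisfies $\chi^f_\varepsilon(Z)<\infty$ for all $\varepsilon>0$.*

*Proof* A failure of the conclusion would be witnessed by a sequence of finitely supported measures. So we may assume that $S$ is countable.

Fix $\eta>0$. Let $n(t)$ be the supremum of the chromatic numbers of the finite subgraphs of $G_\eta(z_t)$. This function is finite and measurable. Choose an integer $n$ so large that the integral of $b$ outside $\Omega_0=\{t:b(t)\le n,\ n(t)\le n\}$ is at most $\eta$. Put $\tilde z_t=1_{\Omega_0}(t)z_t$ and $\tilde Z=\int\tilde z_t\,d\mu$.

The space $X^*$ has some type $p>1$ [17]. Hence, for independent $t_1,\dots,t_k$ with law $\mu$,
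$$\mathbb E\,\Big\|\frac1k\sum_{i=1}^k\tilde z_{t_i}(x)-\tilde Z(x)\Big\|\le C_Xn\,k^{1/p-1}\qquad\forall x\in S.$$
Fix $k$ for which the right-hand side is at most $\eta/2$.

Let $\nu$ be a finitely supported probability measure on $S$. By Markov's inequality and averaging over $\nu$, there are a sample $t_1,\dots,t_k$ and a finite set $F$ with $\nu(F)\ge1/2$ on which the sample mean is within $\eta$ of $\tilde Z$. It is therefore within $2\eta$ of $Z$ on $F$.

Partition $F$ into at most $n^k$ sets that are $\eta$-independent for every $\tilde z_{t_i}$. They are $(1+2M)\eta$-independent for $Z$, and one of them has mass at least $1/(2n^k)$. Hence $\chi^f_{(1+2M)\eta}(Z)\le2n^k$. □

## 4 Construction of a Consumer

In this section $(H_1)$–$(H_4)$ are assumed, and $\omega_1=3\bar\omega+3M^2e$. We first show that, near an independent set, $-Z$ is close to a projected subgradient of a uniformly convex function.

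**Proposition 3** *For every $\eta\in(0,1]$ there is $\varepsilon>0$ with the following property. To each nonempty $\varepsilon$-independent set $A$ there correspond a continuous function $g_A:S\to[-3M^2,3M^2]$ and a field $\zeta_A$, with $\|\zeta_A\|\le M_1$ and $\zeta_A\ge-\omega_1$, such that*
$$\langle x,\zeta_A(y)\rangle\ge g_A(y)-g_A(x)+\eta D(x,y)\qquad\forall x,y\in S,\tag{6}$$
$$\|\zeta_A(x)-Z(x)\|\le M_1\eta\qquad\text{if }x\in S,\ \operatorname{dist}(x,A)<\varepsilon.\tag{7}$$

*Proof* Choose $\delta>0$ such that $\|x-y\|<\delta$ implies $\|Z(x)-Z(y)\|\le\eta$. Put $\varepsilon=\eta\gamma_\delta/(6M)$. For $y\in A$, the function
$$a_y(x)=-\langle x,Z(y)\rangle+\eta\big(\psi(x)-D(x,y)\big),\qquad x\in X,$$
is affine, with slope $-Z(y)+\eta j(y)$. Thus $h_A=\sup_{y\in A}a_y$ is convex and $2M$-Lipschitz. Choose any $\xi_A(x)\in\partial h_A(x)$ and set
$$g_A=h_A+\eta\psi,\qquad\zeta_A(x)=-P_x\big(\xi_A(x)+\eta j(x)\big).$$
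The bound on $g_A$ is immediate. Inequality (6) follows from (2) and the subgradient inequality.

If a convex function coincides near $x$ with a supremum of affine functions, then the separation theorem places its subgradients at $x$ in the closed convex hull of their slopes. Consequently $\xi_A(x)+\eta j(x)$ has norm at most $3M$ and is bounded above by $3\bar\omega$. This gives the bounds on $\zeta_A$.

Now let $x\in S$, $x'\in A$ and $\|x-x'\|<\varepsilon$. Walras' law gives
$$h_A(x)\ge a_{x'}(x)\ge\eta\psi(x)-3M\varepsilon.$$
For $y\in A$ with $\|x-y\|\ge\delta$, independence and (4) give
$$a_y(x)\le\eta\psi(x)+\varepsilon+M\varepsilon-\eta\gamma_\delta\le\eta\psi(x)-4M\varepsilon.$$
The $a_y$ are equi-Lipschitz, so these distant $y$ can be omitted from the supremum in a neighbourhood of $x$. The remaining slopes are within $(1+M)\eta$ of $-Z(x)$, and therefore so is $\xi_A(x)$. Thus $\|\xi_A(x)+\eta j(x)+Z(x)\|\le3M\eta$, and (7) follows from (2). □

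We next multiply $\zeta_A$ by a positive function, as Debreu [8] does with individual excess demands. A concave utility will come from an approximate form of Afriat's inequalities [1].

**Proposition 4** *Let $\eta,\varepsilon,A$ be as in Proposition 3. Let $\theta:S\to[0,1]$ be Lipschitz and vanish where $\operatorname{dist}(x,A)\ge\varepsilon$, and let $\sigma\in(0,1]$. There is an exchange consumer, with utility nondecreasing and Lipschitz on $\mathcal K^+$, whose excess demand $z$ is single-valued and uniformly continuous on $S$ and satisfies*
$$\|z(x)-\theta(x)Z(x)\|\le LM_1\big(\eta\theta(x)+9\sigma\big)\qquad\forall x\in S.\tag{8}$$

*Proof* *Step 1: approximate Afriat inequalities.* Put $\vartheta=\theta+\sigma$ and $q=\vartheta\zeta_A$. Then $\|q\|\le2M_1$ and $q\ge-2\omega_1$. Choose $\rho>0$ such that $\|x-y\|<\rho$ implies $|\theta(x)-\theta(y)|\le\sigma$ and $\|Z(x)-Z(y)\|\le\sigma$. By (7),
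$$\|q(y)-\theta(x)Z(x)\|\le\begin{cases}M_1(\eta\theta(x)+3\sigma)&\text{if }\|x-y\|<\rho,\\3M_1&\text{always.}\end{cases}\tag{9}$$
Define
$$\Gamma=\sigma\eta\gamma_\rho,\quad\kappa=\frac{2+2\log(2/\sigma)}{\sigma\Gamma},\quad v=-\frac{\exp(-\kappa g_A)}\kappa,\quad\alpha=\frac{\exp(-\kappa g_A)}\vartheta.$$
Then $\alpha_0\le\alpha\le\alpha_1$, where $\alpha_0=\frac12\exp(-3\kappa M^2)$ and $\alpha_1=\sigma^{-1}\exp(3\kappa M^2)$.

For $a,b\in[\sigma,2]$,
$$\max_{r\in\mathbb R}\{a(1-\exp(-r))-br\}=a-b+b\log(b/a)\le\kappa\sigma\Gamma.$$
Taking $a=\vartheta(x)$, $b=\vartheta(y)$ and $r=\kappa(g_A(y)-g_A(x))$, we obtain
$$\frac{v(y)-v(x)}{\alpha(x)}\le\vartheta(y)\big(g_A(y)-g_A(x)\big)+\sigma\Gamma.$$
Introduce the affine function $F_x(c,s)=\langle x,c\rangle-(s-v(x))/\alpha(x)$ on $X^*\times\mathbb R$. The last inequality and (6) yield
$$F_x(q(y),v(y))\ge\sigma\eta D(x,y)-\sigma\Gamma.$$
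Thus $\sigma+F_x(q(y),v(y))/\Gamma$ is always nonnegative, and it is at least $1$ if $\|x-y\|\ge\rho$.

Fix a dense subset $S_0$ of $S$. Let $Q$ be the closed convex hull of the points $(q(y),v(y))$, $y\in S_0$. It is weakly compact. For all $x\in S$ and $(c,s)\in Q$,
$$\|c-\theta(x)Z(x)\|\le M_1(\eta\theta(x)+3\sigma)+3M_1\Big(\sigma+\frac{F_x(c,s)}\Gamma\Big).\tag{10}$$
Indeed, (9) gives this at the generating points, and the inequality defines a closed convex set.

*Step 2: the utility.* For $k\in X^*$ let
$$\ell(k)=\min\{\langle p,k\rangle:\ p\in\mathcal K,\ \langle p,e\rangle=1,\ \|p\|\le2M\}.$$
For $x\in S$ we have $\ell(k)\le\langle x,k\rangle$, with equality if and only if $k\in\mathbb Re$. To see that equality forces $k\in\mathbb Re$, test with $p=(x+ty)/(1+t\langle y,e\rangle)$, where $y\in\mathcal K$ and $t>0$ is small. This shows that $P_xk\in\mathcal K^+$. Since $\langle x,P_xk\rangle=0$, hypothesis $(H_2)$ gives $P_xk=0$.

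Choose an equivalent uniformly convex norm $|\cdot|\le\|\cdot\|$ on $X^*$. Put $\lambda=\alpha_0\sigma\Gamma/(4M_1^2)$, $H(t)=\min\{\alpha_0t,\alpha_1t\}$, and
$$U(w)=\max_{(c,s)\in Q}\big\{s-\lambda|c|^2+H(\ell(w-c))\big\},\qquad w\in X^*.\tag{11}$$
The expression in braces is continuous and jointly concave in $(w,c,s)$. Hence the maximum is attained and $U$ is concave. Moreover, $U$ is Lipschitz and nondecreasing, and $U(w+e)\ge U(w)+\alpha_0$.

*Step 3: the demand.* Let $x\in S$. If $\langle x,w\rangle\le0$, then $\ell(w-c)\le-\langle x,c\rangle$, with equality exactly when $w=P_xc$. Since $H$ is strictly increasing, the maximizers of $U$ on $\{w:\langle x,w\rangle\le0\}$ are the points $P_xc$ for which $(c,s)$ maximizes
$$\Phi_x(c,s)=s-\lambda|c|^2+H(-\langle x,c\rangle)$$
over $Q$. By strict concavity in $c$, there is a unique such pair $(c(x),s(x))$. Put $z(x)=P_xc(x)$.

On $Q$ we have $|\Phi_x-\Phi_{x'}|\le2M_1\alpha_1\|x-x'\|$. Evaluating $\Phi_x$ at the midpoint of the two maximizers gives
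$$\tfrac12|c(x)|^2+\tfrac12|c(x')|^2-\Big|\frac{c(x)+c(x')}2\Big|^2\le\frac{2M_1\alpha_1}\lambda\|x-x'\|.$$
So $c$ and $z$ are uniformly continuous.

As $y\to x$ with $y\in S_0$, we have $v(y)\to v(x)$ and $\langle x,q(y)\rangle=\langle x-y,q(y)\rangle\to0$. Therefore $\max_Q\Phi_x\ge v(x)-4\lambda M_1^2$. Since $H(t)\le\alpha(x)t$ for all $t$, it follows that
$$F_x(c(x),s(x))\le4\lambda M_1^2/\alpha_0=\sigma\Gamma.$$
Now (10) and (2) give (8).

Finally, $z(x)\ge-\omega$ for $\omega=2\omega_1+2MM_1e$. Give the consumer the endowment $\omega$ and the utility $u(w)=U(w-\omega)$ on $\mathcal K^+$, with $u=-\infty$ elsewhere. Then $d(x)=\{\omega+z(x)\}$, and $(C_1)$–$(C_3)$ hold. □

## 5 Approximation Results

*Proof of Theorem 1* (a) Necessity follows from Proposition 1 and (3).

For sufficiency, fix $\eta\in(0,1]$ and take $\varepsilon$ from Proposition 3. For nonempty $A\subset S$ write
$$\beta_A(x)=\max\{0,\,1-\operatorname{dist}(x,A)/\varepsilon\}.$$
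Cover $S$ by nonempty $\varepsilon$-independent sets $A_1,\dots,A_N$. The functions $\theta_i=\beta_{A_i}/\sum_k\beta_{A_k}$ form a Lipschitz partition of unity. Apply Proposition 4 to each pair $(A_i,\theta_i)$ with $\sigma=\eta/N$. By $(H_2)$, for $x\in S$ the set $\partial f_0(x)$ consists of the total endowment alone. The excess demand is therefore $\sum_iz_i$, and (8) gives
$$\Big\|\sum_{i=1}^Nz_i(x)-Z(x)\Big\|\le10LM_1\eta\qquad\forall x\in S.$$

(b) Given an approximating large economy, choose for every $x\in S$ an integrable selection $z_t(x)\in d_t(x)-\omega_t$. Proposition 1 applies to each $z_t$. After normalizing the measure, Proposition 2 and (3) give necessity.

For sufficiency, take $\eta$ and $\varepsilon$ as in (a), a number $N>\chi^f_\varepsilon(Z)$, and a countable dense set $S_0\subset S$. By the minimax theorem, each finite $F\subset S_0$ has a random $\varepsilon$-independent subset that contains any given point of $F$ with probability at least $1/N$.

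The $\varepsilon$-independent subsets of $S_0$ form a compact subset of $\{0,1\}^{S_0}$, in which the sets $\{A:y\in A\}$ are open and closed. Let $F$ increase to $S_0$ and take a weak limit of a subsequence of the corresponding laws. Multiply this limit by $N$, discard the empty set, and complete the measure. We obtain a space $(\Omega,\mu)$ of nonempty $\varepsilon$-independent sets with
$$\mu(\Omega)\le N,\qquad\mu\{A:y\in A\}\ge1\quad\forall y\in S_0.$$

The function $\bar\beta=\int\beta_A\,d\mu$ is Lipschitz and at least $1$ on $S_0$, hence on $S$. Thus the functions $\theta_A=\beta_A/\bar\beta$ are equi-Lipschitz, take values in $[0,1]$, and satisfy $\int\theta_A\,d\mu=1$. Apply Proposition 4 to each $(A,\theta_A)$, with $\sigma=\eta/N$ and this $S_0$. All constants in its proof, and the endowment $\omega$, can be chosen independently of $A$. Also $\|z_A\|\le2LM_1$.

It remains to check measurability. On a complete finite measure space, a mapping with measurable graph and nonempty values in a separable Banach space has a measurable selection [4, Chapter III]. Each $h_A(x)$ is Borel in $A$, and the relation $\xi\in\partial h_A(y)$ is expressed by countably many inequalities. So $\xi_A(y)$ can be chosen measurably for every $y\in S_0$.

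The maximum in (11) equals the supremum over rational convex combinations of the generating points. Therefore $U_A(w)$ is measurable in $A$ and continuous in $w$. If $\{w_n\}$ is dense in $\{w:\langle x,w\rangle\le0\}$, the graph of $A\mapsto z_A(x)$ is
$$\{(A,w):\ \langle x,w\rangle\le0,\ U_A(w)\ge U_A(w_n)\ \ \forall n\}.$$
This set is measurable, so $z_A(x)$ is measurable as well. We have constructed a large economy, and integrating (8) bounds its error by $10LM_1\eta$.

(c) Let $\{x_n\}$ be an infinite clique of $G_\varepsilon(Z)$. By reflexivity and Ramsey's theorem, we may assume that $x_n\rightharpoonup x\in S$, that $Z(x_n)\rightharpoonup w$, and that $\langle x_k,Z(x_n)\rangle<-\varepsilon$ either for all $k>n$ or for all $k<n$. In both cases an iterated limit gives $\langle x,w\rangle\le-\varepsilon$. By Walras' law,
$$\lim\,\langle x_n-x,-Z(x_n)\rangle\le-\varepsilon.$$
If $\sup_S\|Z'-Z\|\le\varepsilon/(4M)$, then $\limsup\langle x_n-x,-Z'(x_n)\rangle<0$. So $-Z'$ violates Definition 1 with $y=x$.

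Conversely, suppose that there are no infinite cliques. Then
$$x_n\rightharpoonup x\text{ in }S\quad\Longrightarrow\quad\liminf\,\langle x,Z(x_n)\rangle\ge0.\tag{12}$$
Otherwise, along a subsequence, $\langle x,Z(x_n)\rangle<-\varepsilon$ for some $\varepsilon>0$. For each $n$ we would then have $\langle x_k,Z(x_n)\rangle<-\varepsilon$ for all large $k$, and a further subsequence would be an infinite clique.

Property (12) says that $-Z$ is quasimonotone, and we finish with the usual perturbation for such operators (cf. [3]). Renorm $X$ so that $X$ and $X^*$ are locally uniformly convex. The resulting duality mapping $J_0$ is single-valued, bounded and continuous. Moreover, $x_n\rightharpoonup x$ and $\limsup\langle x_n-x,J_0x_n\rangle\le0$ imply $x_n\to x$ [20].

For the field $Z'(x)=Z(x)-\eta P_xJ_0x$ we have
$$\langle x_n-x,-Z'(x_n)\rangle=\langle x,Z(x_n)\rangle+\eta\langle x_n-x,J_0x_n\rangle.$$
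By (12), the premise of Definition 1 forces $x_n\to x$. Since $Z'$ is continuous, $-Z'$ is pseudo-monotone. Letting $\eta\to0$ completes the proof. □

The classical absence of restrictions extends to fields with relatively compact range.

**Corollary 1** *Under $(H_1)$–$(H_4)$, if $Z(S)$ is relatively compact, then $Z$ is a limit of finite economies.*

*Proof* Partition $S$ into finitely many sets, on each of which $Z$ is within $\varepsilon$ of a fixed vector $w$ and $\langle\cdot,w\rangle$ oscillates by at most $\varepsilon$. Since $\langle x,Z(y)\rangle=\langle x-y,Z(y)\rangle$, these sets are $(1+2M)\varepsilon$-independent. □

**Remark 1** If $X$ is a Hilbert space and $Z$ is $\Lambda$-Lipschitz, one may take $\varepsilon=\eta^3/(12M\Lambda^2)$ in Proposition 3. Then $\chi_\varepsilon(Z)$ consumers suffice for accuracy $10LM_1\eta$, whatever the number of goods.

## 6 Case of a Hilbert Space

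We identify $S$ with the unit ball of $\ell_2$. A set $A$ is $\varepsilon$-independent for $Z_T$ precisely when
$$\langle y'-y,Ty\rangle\le\varepsilon\qquad\forall y,y'\in A.$$

**Proposition 5** *If $T$ is bounded and linear and $\chi^f_\varepsilon(Z_T)<\infty$ for every $\varepsilon>0$, then $T$ is essentially positive.*

*Proof* Let $T_s$ and $T_a$ be the self-adjoint and skew-adjoint parts of $T$, and put $p(y)=\langle y,Ty\rangle$. Then
$$\langle y'-y,Ty\rangle=\tfrac12\big(p(y')-p(y)\big)+W(y,y'),\qquad W(y,y')=\langle y',T_ay\rangle-\tfrac12p(y'-y).\tag{13}$$
Suppose that $T$ is not essentially positive. We claim that there are $c_1>0$ and subspaces $E$ of arbitrarily large finite dimension, each with a linear isometry $V:E\to E$, such that $W(y,Vy)\ge c_1$ on the unit sphere of $E$.

*Case 1* The negative part of $T_s$ is not compact. Then $p(y)\le-c\|y\|^2$ on an infinite-dimensional subspace, for some $c>0$. Take $E$ inside it and $V=-I$.

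*Case 2* The operator $T_a$ is not compact. For some $c>0$, the spectral subspace of $|T_a|$ corresponding to $[c,\infty)$ is infinite-dimensional. On this subspace $\Theta=T_a|T_a|^{-1}$ satisfies $\Theta^*=-\Theta$ and $\Theta^2=-I$. Take a $\Theta$-invariant $E$ inside it and $V=(\cos t)I+(\sin t)\Theta$. For a fixed small $t>0$,
$$W(y,Vy)\ge c\sin t-\tfrac12\|T\|t^2>0.$$

This proves the claim. Now fix $\varepsilon>0$. Partition the unit sphere of $E$ into finitely many Borel cells of diameter at most $\varepsilon$. Move the normalized surface measure of each cell to one of its points. By the hypothesis, and after subdividing according to the values of $p$, there is an $\varepsilon$-independent set $A$ of these points on which $p$ oscillates by at most $\varepsilon$ and whose mass is at least $c_\varepsilon>0$. Here $c_\varepsilon$ does not depend on $E$.

The union of the corresponding cells and its image under $V$ both have measure at least $c_\varepsilon$. By Lévy's concentration inequality [14], two such subsets of the sphere are at distance less than $\varepsilon$ once $\dim E$ is large. So there are $y,y'\in A$ with $\|y'-Vy\|\le3\varepsilon$. Since $W(y,\cdot)$ is $3\|T\|$-Lipschitz on the unit ball, (13) gives
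$$\varepsilon\ge\langle y'-y,Ty\rangle\ge c_1-\tfrac12\varepsilon-9\|T\|\varepsilon.$$
This is false for small $\varepsilon$. □

*Proof of Theorem 2* (a) Let $T=T_0+T_1$, with $T_0$ nonnegative self-adjoint and $T_1$ compact. Then
$$\langle y'-y,Ty\rangle\le\tfrac12\langle y',T_0y'\rangle-\tfrac12\langle y,T_0y\rangle+\|T_1^*y'-T_1^*y\|.$$
The mapping $y\mapsto(\langle y,T_0y\rangle,T_1^*y)$ has relatively compact range on the unit ball, so every $\chi_\varepsilon(Z_T)$ is finite. The equivalences now follow from Theorem 1, the inequality $\chi^f_\varepsilon\le\chi_\varepsilon$, and Proposition 5.

(b) The necessity part of Theorem 1(b) does not use $(H_4)$, so all $\chi^f_\varepsilon(Z_T)$ are finite. Given $\varepsilon>0$, choose $0<r<1-\|y_0\|$ such that
$$\|T(y_0+ry)-Ty_0-rT'(y_0)y\|\le r\varepsilon\qquad\text{for }\|y\|\le1.$$
Let $\|y\|,\|y'\|\le1$. Suppose that $y_0+ry$ and $y_0+ry'$ lie in an $r^2\varepsilon$-independent set for $Z_T$, and that $|\langle y'-y,Ty_0\rangle|\le r\varepsilon$. Then $\langle y'-y,T'(y_0)y\rangle\le4\varepsilon$. The second condition can be secured by a fixed finite partition of the ball. Hence $\chi^f_{4\varepsilon}(Z_{T'(y_0)})<\infty$, and Proposition 5 applies.

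(c) Let $t\subset\mathbb N$ contain each integer independently with probability $1/2$, and let $\Pi_t$ be the corresponding coordinate projection. Choose a smooth $\theta:\mathbb R_+\to[0,1]$ equal to $1$ on $[0,\frac13]$ and to $0$ on $[\frac23,\infty)$. Put
$$T_ty=\theta(\|\Pi_ty\|)\,\Pi_ty,\qquad Ty=\mathbb E\,T_ty.$$
The first and second derivatives of the $T_t$ are uniformly bounded, so $T$ is Lipschitz and Fréchet differentiable. Since
$$\langle y'-y,T_ty\rangle\le\big|\,\|\Pi_ty'\|-\|\Pi_ty\|\,\big|,$$
all $\chi_\varepsilon(Z_{T_t})$ are finite. By Proposition 2 and Theorem 1(b), $Z_T$ is a limit of large economies.

Let $(\mathbf e_i)$ be the standard basis, and put $y_{ik}=(2\mathbf e_i+\mathbf e_k)/3$ for $i<k$. The vector $T_ty_{ik}$ equals $\mathbf e_k/3$ if $i\notin t$ and $k\in t$, and it vanishes otherwise. Hence $Ty_{ik}=\mathbf e_k/12$, and
$$\langle y_{kl}-y_{ik},Ty_{ik}\rangle=\tfrac1{36}\qquad(i<k<l).$$
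For $\varepsilon<1/36$, the graph $G_\varepsilon(Z_T)$ therefore contains the Erdős–Hajnal shift graph. By Ramsey's theorem, every finite colouring gives the same colour to some $y_{ik}$ and $y_{kl}$. Thus $\chi_\varepsilon(Z_T)=\infty$, and Theorem 1(a) completes the proof. □

**Remark 2** Approximation cannot be replaced by equality in Theorem 1(a). The operator $T\mathbf e_i=-\mathbf e_i/\log(i+1)$ is compact, so $Z_T$ is a limit of finite economies. However, $\mathbf e_1,\dots,\mathbf e_n$ form a clique when $\varepsilon<1/\log(n+1)$. By Proposition 1, $Z_T$ is not a selection of the excess demand of any finite economy.

## 7 Case of a Space That Is Not Superreflexive

We use a theorem of James [12]. If $Y$ is not superreflexive, then for every $r$ there are $y_1,\dots,y_r\in Y$ and $y_1^*,\dots,y_r^*\in Y^*$, all of norm at most $1$, such that $\langle y_k,y_i^*\rangle=\frac12$ for $i\le k$ and $\langle y_k,y_i^*\rangle=0$ for $i>k$.

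Take $r=2^h$. For each dyadic interval $I\subset\{1,\dots,r\}$, let $y_I$ be the mean of the $y_k$ with $k\in I$. These vectors form a binary tree with levels $0,\dots,h$, in which every nonterminal node is the midpoint of its children. Moreover,
$$\langle y_I,y_1^*\rangle=\tfrac12,\qquad\|y_I-y_{I'}\|\ge\tfrac14\quad(I\ne I').\tag{14}$$
For disjoint intervals, test with $y_i^*$, where $i$ begins the later interval. For nested intervals, let $i$ begin the right half of the larger one.

*Proof of Theorem 3* Choose $x_0$ and $e$ with $\|x_0\|=\|e\|=\langle x_0,e\rangle=1$, and put
$$\mathcal K=\{x:\|x\|\le4\langle x,e\rangle\}.$$
Then $B(e,\frac14)\subset\mathcal K^+$.

*Step 1: the field.* We proceed in stages $n=16,17,\dots$. At stage $n$, consider the common kernel of $e$ and all functionals chosen earlier. It has finite codimension, so it is not superreflexive. Choose in it a tree $(y_I)$ as above, of height $h=2^n$, and extend the $y_i^*$ to $X$ with the same norms.

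Next, for $k=h,h-1,\dots,0$, choose $b_k^*\in X^*$ annihilating $x_0$, all tree vectors chosen so far, and the vectors $b_l$, $l>k$, of the present stage. Normalize its restriction to $\ker e$ to have norm $1$. Then $\|b_k^*\|\le2$. By reflexivity, choose $b_k\in\ker e$ with $\|b_k\|=\langle b_k,b_k^*\rangle=1$.

For a node $I$ of level $k$ at stage $n$, set
$$x_I=x_0+y_I+\tfrac1nb_k,\qquad Z(x_I)=b_k^*-\tfrac1ne.$$
Let $S$ consist of the points $x_I$ of all stages. Every $b_k^*$ annihilates the tree vectors of every stage, so $Z$ is a field.

Since $\|x_I\|\le3$, we have $S\subset\operatorname{Int}\mathcal K$. By (14) and the choice of the kernels, distinct points of $S$ are at distance at least $1/8$. So $Z$ is Lipschitz, and $(H_2)$–$(H_4)$ hold.

If $x$ and $x'$ belong to stages $n$ and $n'$, then $\langle x',Z(x)\rangle\ge-1/n-1/n'$. The stages $n\ge2/\varepsilon$ therefore form a single $\varepsilon$-independent set, and its complement is finite. Hence $\chi_\varepsilon(Z)<\infty$. On the other hand, within stage $n$,
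$$\langle x_{I'},Z(x_I)\rangle=-\tfrac1n\qquad\text{whenever }I'\subsetneq I.\tag{15}$$

*Step 2: no finite economy approximates $Z$.* Suppose that a selection $Z'$ of the excess demand of an economy with $m$ consumers satisfies $\|Z'-Z\|\le1/8$ on $S$. By Proposition 1, stage $n$ can be coloured with at most $C(4n)^m$ colours so that each class is $\frac1{4n}$-independent for $Z'$.

Follow a uniformly random branch of the tree. Suppose that, from each node, the conditional probability of meeting its colour again is at most $1-1/n$. Then the expected number of occurrences of each colour is at most $n$, and so $2^n+1\le C(4n)^mn$. For large $n$ this is impossible. Hence some node $I$ has its colour repeated below it with probability greater than $1-1/n$.

Starting from $I$, let $I'$ be the first subsequent node of the same colour, or the terminal node if there is none. The midpoint property and optional stopping give $\mathbb E\,y_{I'}=y_I$. Thus $\|\mathbb E\,x_{I'}-x_I\|\le2/n$. By (15) and Walras' law for both fields,
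$$\mathbb E\,\langle x_{I'},Z'(x_I)\rangle=-\frac1n+\big\langle\mathbb E\,x_{I'}-x_I,\ Z'(x_I)-Z(x_I)\big\rangle\le-\frac3{4n}.$$

The variable $\langle x_{I'},Z'(x_I)\rangle$ is at least $-1/(4n)$ when the colour is repeated. By (15), it is always at least $-\frac1{16}-\frac38=-\frac7{16}$. Its expectation is therefore at least
$$-\frac1{4n}-\frac7{16n}>-\frac3{4n}.$$
This contradiction completes the proof. □
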